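# Using Oscillations to Estimate Causal Effects under Arbitrarily Many Latent Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct causal effects in a latently confounded structural vector autoregressive (SVAR) process can often be identified from time structure alone if the latent part of the graph is known. We ask what it costs not to know the number of latent time series. For arbitrarily many latent series of first order and bounded total strength, we prove a dichotomy. Either an effect is not identifiable, or its local minimax error from $T$ observations has exact order $T^{-\alpha}$ with $0<\alpha<1/2$. The exponent is an explicit function of the non-real characteristic roots of the observed dynamics and their eigenvectors, and it can differ between effects in the same equation. One estimator attains all these rates at once. It uses as an instrument a fractional difference of the observed series of imaginary order $\mathrm i\log(T)/\pi$. We also give lag-based criteria for the exponent to be positive.

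## 1 Introduction

Serial dependence can stand in for an instrument. Hochsprung, Runge and Gerhardus (2025) showed that direct causal effects in a latently confounded SVAR process can often be read off a linear system
$$\Gamma_{R,Y_t}=\Gamma_{R,C}\cdot v$$
of observed covariances. Their system is built from the latent part of the full time graph and grows with it, and their consistency result concerns a fixed generic parameter. In applications, however, the number of latent series is rarely known.

In this paper, we leave that number unknown and unbounded. Consider the running example of Hochsprung et al.: a series $Y$ with an effect $a$ on itself at lag 3, confounded by a latent AR(1) series. Replace the latent series by any number of such series, with arbitrary persistence and a bounded sum of squared loadings. We show that the best achievable error near $a\neq0$ has exact order
$$T^{-\alpha},\qquad \alpha=\frac1\pi\arctan\frac{\sqrt3\,|a|^{1/3}}{1-|a|^{2/3}}.$$
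The mechanism is that the latent series contribute only real exponentials to the autocovariances, while the observed dynamics also contribute damped oscillations. Real exponentials can imitate an oscillation, but only to a limited precision. Our main theorem turns this into a formula for every observed graph, including graphs with feedback and instantaneous edges.

Earlier results rely on other information. Thams et al. (2022) use an observed instrumental series. Schur and Peters (2024) assume confounding that is sparse in frequency, and Huang (2026) obtains minimax rates for spatial confounding that decays with frequency. Geiger et al. (2015) allow at most as many hidden as observed series and recover VAR(1) coefficients from covariances up to finitely many possibilities. Deistler and Schrader (1979) study identifiability under autocorrelated errors. We know of no earlier rate for these direct effects that is uniform in the number of latent autoregressions.

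Several of our tools are classical. Sums of many AR(1) series go back at least to Granger (1980), and Berg and Song (2023) exploit the same covariance structure for reversible Markov chains. Our filter is a quenching function in the sense of Carleman (1926). Power laws of a similar kind govern deterministic analytic continuation (Trefethen, 2020; Grabovsky and Hovsepyan, 2020; Brown and Grabovsky, 2024), and Polyanskiy et al. (2017) used complex analysis to obtain minimax rates for population recovery. Our contributions are the instrument, the exponent of each individual effect, and matching lower bounds within the SVAR model.

**Section 2** introduces the model. **Section 3** presents the estimator and the main theorem, and **Section 4** gives lag-based criteria. **Section 5** proves the main theorem, and **Section 6** concludes. The **Appendix** contains the remaining proofs.

## 2 SVAR processes and their modes

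**Basic notation and SVAR equation:** We observe $O_1,\dots,O_T\in\mathbb R^d$ from the stationary process
$$O_t=\sum_{h=0}^pA^{(h)}O_{t-h}+N_t,\qquad N_t=\sum_{j=1}^{d_U}\sum_{k=0}^m b_{jk}U^j_{t-k}+\epsilon_t,\qquad U^j_t=\rho_jU^j_{t-1}+\eta^j_t,\tag{1}$$
where $p\ge1$, $b_{jk}\in\mathbb R^d$ and $\rho_j\in(-1,1)$. The bound $m$ is known, while $d_U$ is finite but unrestricted.

The observed part of the full time graph is given and has no directed cycles. It specifies which entries of the $A^{(h)}$ may be non-zero, and $A$ denotes the vector of these entries. Put $\mathcal A(z)=I-\sum_hA^{(h)}z^h$, so that $\det\mathcal A(0)=1$. We assume stability, that is, $\det\mathcal A(z)\ne0$ for $|z|\le1$.

The target is $Y=O^1$. We write $C$ for the set of observed parents of $Y_t$ and $\theta\in\mathbb R^C$ for their direct effects. The lag operator is $L$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Fix $M\ge3$ and $B>0$.

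**Assumption 1.** The scalar noise series are mutually independent, i.i.d. in time, centered, and have kurtosis at most $M$. The $\eta^j_t$ have variance 1. The diagonal matrix $\Sigma=\operatorname{Cov}(\epsilon_t)$ has diagonal entries in $[1/M,M]$. Finally, $\sum_{j,k}\|b_{jk}\|^2\le B$.

The $\rho_j$ may be arbitrarily close to $\pm1$, so the variance of $N_t$ is not bounded.

**Autocovariance function:** With $b_j(z)=\sum_kb_{jk}z^k$, the generating functions $\sum_h\mathbb E[N_tN_{t-h}^\top]z^{-h}$ and $\sum_h\mathbb E[O_tO_{t-h}^\top]z^{-h}$ are
$$g(z)=\Sigma+\sum_j\frac{b_j(1/z)\,b_j(z)^\top}{(1-\rho_j/z)(1-\rho_jz)},\qquad f(z)=\mathcal A(1/z)^{-1}g(z)\,\mathcal A(z)^{-\top}.\tag{2}$$
We write $\|\cdot\|_2$ for the normalized $L^2$ norm on the unit circle.

**Modes:** A *mode* is a number $\lambda\ne0$ with $\det\mathcal A(1/\lambda)=0$. There are at most $dp$ modes, and all lie in the open unit disc. At a simple mode, the residue of $\mathcal A(1/z)^{-1}$ has the form $v_\lambda\ell_\lambda^\top$ with $\|v_\lambda\|=1$. The sequence $\lambda^tv_\lambda$ solves the observed equations with $N=0$. Its values on the parents of $Y_0$ form the vector
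$$x_\lambda=\big(\lambda^{-k}v_{\lambda,i}\big)_{O^i_{t-k}\in C}\in\mathbb C^C.$$
For $q\in C$, let $e_q\in\mathbb C^C$ be the corresponding unit vector.

**Definition 2.** A stable $A_0$ is *regular* if the following holds on a neighborhood of $A_0$. The modes are simple and constant in number, and each subfamily of the vectors $x_\lambda$ and $e_q$ has constant rank.

We also exclude that a mode is cancelled by a zero of the noise spectrum.

**Assumption 3.** Every non-real mode satisfies $\|\ell_\lambda^\top g(\lambda)\|\ge\|\ell_\lambda\|/M$.

Let $\mathcal P(A)$ be the set of models (1) with observed coefficients $A$ and any $d_U$ that satisfy Assumptions 1 and 3.

**Lemma 4.**

1. Lebesgue almost every stable $A_0$ is regular.
2. If $m=0$, then Assumption 1 implies Assumption 3 with a larger constant $M$, uniformly near a regular $A_0$.
3. For regular $A_0$ there is $\sigma_0>0$ such that, for $A$ near $A_0$, every Gaussian model (1) with unit-variance $\eta^j$, $\|\Sigma-I\|\le\sigma_0$ and $\sum\|b_{jk}\|^2\le\sigma_0$ lies in $\mathcal P(A)$.

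We call $g$ *weak* if it comes from a model as in part 3.

## 3 Main estimation result

For $|z|<1$, put
$$\alpha(z)=\frac1\pi\arctan\frac{2|\operatorname{Im}z|}{1-|z|^2}\in[0,\tfrac12).$$
For $z$ in the upper half disc, $2\alpha(z)$ is the harmonic measure of the semicircle seen from $z$.

**Definition 5 (Exponent of an effect).** For $q\in C$, let $\alpha_q$ be the largest $a>0$ such that
$$e_q\in\operatorname{span}\{x_\lambda:\alpha(\lambda)\ge a\}.$$
Set $\alpha_q=0$ if there is no such $a$.

Thus one adds modes in order of decreasing $\alpha$ until they determine the effect of $q$.

To define the estimator, let
$$\Phi(z)=\exp\Big(-\mathrm i\,\frac{\log T}{\pi}\operatorname{Log}\frac{1+z}{1-z}\Big)=\sum_{h\ge0}\Phi_hz^h,\qquad Q(z)=\sum_{h=0}^{\lceil\log^2T\rceil}\Phi_h\,e^{-h/\log T}z^h.$$
So $Q(L)$ is a damped and truncated version of $\big(\frac{1-L}{1+L}\big)^{\mathrm i\log(T)/\pi}$.

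A tilde denotes application of $1-L^2$. For example, $\tilde C_t$ is the vector of differenced parents of $Y_t$. With $h_0=dp+m+3$, stack the vectors
$$Q(L)\tilde O_{t-h_0-h},\qquad 0\le h<dp,$$
into a complex instrument $R_t$. Let $\hat\Gamma_{R,C}$ and $\hat\Gamma_{R,Y_t}$ be the averages of $R_t\tilde C_t^\top$ and $R_t\tilde Y_t$ over those $t\le T$ for which all terms are observed. The estimator is
$$\hat\theta=\operatorname*{arg\,min}_{v\in\mathbb R^C}\ \|\hat\Gamma_{R,Y_t}-\hat\Gamma_{R,C}\,v\|^2+\|v\|^2.\tag{3}$$

**Theorem 6 (Main estimation result).** Let $A_0$ be regular, let $q\in C$, and let $\alpha_q$ be the exponent at $A_0$. Let $\mathcal P_T$ be the union of the $\mathcal P(A)$ with $\|A-A_0\|\le1/\log T$. There are constants $c,K>0$ such that the following statements hold for all large $T$.

1. If $\alpha_q>0$, then
$$\sup_{\mathcal P_T}\mathbb E|\hat\theta_q-\theta_q|\le K\,T^{-\alpha_q}.$$

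Assume in addition that $m\ge1$ or $d=1$.

2. If $\alpha_q>0$, then every estimator $\check\theta_q$ satisfies
$$\sup_{\mathcal P_T}\mathbb E|\check\theta_q-\theta_q|\ge c\,T^{-\alpha_q}.$$
This remains true if the supremum is restricted to Gaussian models with $d_U\le K\log^2T$.
3. If $\alpha_q=0$, then $\theta_q$ is not identifiable. For every small $\kappa>0$ there are $A_\kappa=A_0+O(\kappa)$ and Gaussian models in $\mathcal P(A_0)$ and $\mathcal P(A_\kappa)$ that have the same observed law and whose effects $\theta_q$ differ by $\kappa$.

The neighborhood shrinks because the exponent varies with $A$. The estimator does not use $A_0$, $\alpha_q$, $M$, $B$ or $d_U$. For $m=0$ and $d\ge2$, we claim only the upper bound. In that case the autocovariance matrices of $N$ are symmetric, which supplies further equations.

**Example 1.** Let $Y_t=aY_{t-l}+N_t$ with $0<|a|<1$ and $m=0$. For $l=3$ and $d_U=1$, this is the running example of Hochsprung et al. after a shift of the latent time index. Assumption 3 is automatic by Lemma 4. The modes are the $l$-th roots of $a$, and each has $x_\lambda\neq0$. The exponent is therefore $\max_{\lambda^l=a}\alpha(\lambda)$.

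For $l=3$, this is the formula in Section 1, which gives about $0.416$ at $a=1/2$. The exponent is positive for all $l\ge3$ and tends to $1/2$ as $l\to\infty$. For $l=2$, negative effects are estimable at a polynomial rate, whereas positive effects are not identifiable. △

**Example 2.** Let
$$X_t=X_{t-1}-\tfrac12X_{t-2}+N^X_t,\qquad Y_t=aY_{t-3}+\beta X_t+N^Y_t,$$
with $a=1/2$, $\beta\ne0$ and $m\ge1$. All coefficients are unknown to the statistician, and every latent series may act on both $X$ and $Y$.

The cube roots of $a$ have $x_\lambda\propto(1,0)$. The modes $(1\pm\mathrm i)/2$ have $x_\lambda\propto(\beta/(\lambda^3-a),1)$, and these two vectors span $\mathbb C^2$. Hence $a$ has exponent about $0.416$, while the instantaneous effect $\beta$ has exponent $\arctan(2)/\pi\approx0.352$. △

**Remark 7.** Some restriction on the latent dynamics is necessary. If the latent series in Example 1 had own lag $l$, the process would split along residue classes into $l$ independent copies of the case $l=1$. By part 3, the effect would then not be identifiable.

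## 4 Lag-based criteria

For a single series, the rank conditions in Definition 5 reduce to sorting.

**Lemma 8.** Let $d=1$, with lags $l_1<\dots<l_k$ whose greatest common divisor is $s$. Group the modes into classes by the value of $\lambda^s$, and assign to each class the largest $\alpha(\lambda)$ of its members. For almost every stable $\theta$, every effect has as its exponent the $k$-th largest class value, counted with multiplicity. This value is positive if $s\ge3$ or $l_k\ge4k$.

For a cause and an effect, one long lag in the cause suffices.

**Lemma 9.** Let $O=(Y,X)$, with at least one edge from $X$ to $Y$ and none from $Y$ to $X$. Let $X$ have $m_X$ own lags, the largest being $p_X$. Let $p_Y\ge0$ and $p_{YX}$ be the largest lags from $Y$ to $Y$ and from $X$ to $Y$. If
$$p_X>2m_X+p_Y+p_{YX},$$
then for almost every stable $A$, all direct effects on $Y$ have positive exponents.

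For instance, an hourly cause with own lags 1 and 24 qualifies whenever $p_Y+p_{YX}\le19$.

## 5 Proof of the main result

The constants $c,K>0$ may change from line to line. They depend only on $A_0$, the observed graph, $p$, $m$, $M$ and $B$. For large $T$, the modes of models in $\mathcal P_T$ stay away from each other, from $0$ and from the unit circle. The non-real modes also stay away from the real axis.

### 5.1 Upper bound

**Lemma 10 (The filter).** Write $Q(z)=\sum_hQ_hz^h$. Then $|Q|\le2$ on $[-1,1]$ and $\sum_h|Q_h|^2\le T$. Moreover, $|Q(\lambda)|\ge cT^{\alpha(\lambda)}$ for every mode with $\operatorname{Im}\lambda>0$.

*Proof.* We have $\frac{1+z}{1-z}=(1-|z|^2+2\mathrm i\operatorname{Im}z)/|1-z|^2$. Hence $|\Phi|\le\sqrt T$ on the disc, $|\Phi|=\sqrt T$ on the open upper semicircle, and
$$|\Phi(z)|=T^{\alpha(z)}\qquad(|z|<1,\ \operatorname{Im}z\ge0).\tag{4}$$
Parseval's identity gives $\sum|Q_h|^2\le\sum|\Phi_h|^2\le T$. With $r=e^{-1/\log T}$ and $|z|\le1$,
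$$|Q(z)-\Phi(rz)|\le\sqrt T\sum_{h>\lceil\log^2T\rceil}r^h\le\frac{\log T}{\sqrt T}\le\frac2e.$$
The other two claims follow from (4) and $|\alpha(r\lambda)-\alpha(\lambda)|\le K/\log T$. ∎

The next lemma says that the instrument's correlation with the confounded noise stays bounded, while its strength grows like $|Q(\lambda)|$. Put $\Gamma_{R,C}=\mathbb E[R_t\tilde C_t^\top]$.

**Lemma 11 (Population moments).** We have $\|\mathbb E[R_t\tilde N^1_t]\|\le K$. For each non-real mode $\lambda$, there are a matrix $H_\lambda$ and a vector $y_\lambda$ with
$$\|H_\lambda\|\le K,\qquad\|y_\lambda\|\ge c,\qquad\|H_\lambda\Gamma_{R,C}-Q(\lambda)\,y_\lambda x_\lambda^\top\|\le K.$$

*Proof.* The generating function of $\tilde N$ is $z^{-m-2}G(z)$, where $G(z)=-z^m(1-z^2)^2g(z)$. By (2), the poles of $G$ in the closed disc are simple and lie among the non-zero $\rho_j$. The $j$-th latent series contributes the residue
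$$-(1-\rho_j^2)\,\rho_j^{m+1}\,b_j(1/\rho_j)\,b_j(\rho_j)^\top.$$
The norms of these residues sum to at most $(m+1)B$.

Integrating over the unit circle, we have
$$\mathbb E\big[\tilde N_t\,(Q(L)\tilde O_{t-h_0-h})^\top\big]=\frac1{2\pi\mathrm i}\oint z^{dp+h}Q(z)G(z)\mathcal A(z)^{-\top}dz.$$
Only the poles $\rho_j$ contribute, and $|Q(\rho_j)|\le2$. This proves the first claim.

Let $n\le dp$ be the number of modes, and put $\chi(z)=\prod_{\lambda'\ne\lambda}(z-\lambda')$. Since $\deg\chi<dp$, there is a bounded matrix $H_\lambda$ with $H_\lambda R_t=\chi(L)Q(L)\tilde O_{t-h_0}$. For $0\le k\le p$,
$$\mathbb E\big[\tilde O_{t-k}(H_\lambda R_t)^\top\big]=\frac1{2\pi\mathrm i}\oint z^{dp-k}\chi(z)\mathcal A(1/z)^{-1}\,Q(z)G(z)\mathcal A(z)^{-\top}dz.$$
From $\det\mathcal A(1/z)=z^{-n}(z-\lambda)\chi(z)$ we get
$$z^{dp-k}\chi(z)\mathcal A(1/z)^{-1}=\frac{z^{dp-k+n}\operatorname{adj}\mathcal A(1/z)}{z-\lambda}.$$
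The numerator is a polynomial, because $\operatorname{adj}\mathcal A$ has degree at most $(d-1)p$. So the only poles are $\lambda$ and the $\rho_j$. As $\lambda$ stays away from the real axis, the $\rho_j$ again contribute at most $K$ in total. The residue at $\lambda$ is $Q(\lambda)\lambda^{-k}v_\lambda y_\lambda^\top$, where
$$y_\lambda^\top=\lambda^{dp}\chi(\lambda)\,\ell_\lambda^\top G(\lambda)\,\mathcal A(\lambda)^{-\top}.$$
Assumption 3 gives $\|y_\lambda\|\ge c$. Selecting the coordinates in $C$ and transposing proves the claim. ∎

**Lemma 12 (Sampling error).** The sample averages of $R_t\tilde C_t^\top$ and $R_t\tilde N_t^1$ deviate from their means by at most $K$ in mean square.

*Proof.* The Taylor coefficients of $(1-z^2)/(1-\rho z)$ have absolute sum $2+2|\rho|\le4$. Each coordinate of $\tilde N$ or $\tilde O$ is therefore a sum of filters $\psi_j(L)$ applied to the independent standardized noise series, with $\sum_j\|\psi_j\|_{\ell^1}^2\le K$. It follows that the covariances and fourth cumulants of these coordinates are absolutely summable over all lags, with sums at most $K$.

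Let $V$ and $W$ be two such coordinates, possibly shifted in time. Then
$$\begin{aligned}\operatorname{Cov}(V_tW_{t-h},V_{t'}W_{t'-h'})={}&\operatorname{Cov}(V_t,V_{t'})\operatorname{Cov}(W_{t-h},W_{t'-h'})\\&+\operatorname{Cov}(V_t,W_{t'-h'})\operatorname{Cov}(W_{t-h},V_{t'})\\&+\operatorname{cum}(V_t,W_{t-h},V_{t'},W_{t'-h'}).\end{aligned}$$
For fixed $(t,h)$, the absolute values sum to at most $K$ over $(t',h')$.

Let $\hat\gamma_h$ be the average of $V_tW_{t-h}$ over the at least $T/2$ times used in (3). The covariance matrix of $(\hat\gamma_h)_h$ has absolute row sums, and hence operator norm, at most $K/T$. So $\sum_hQ_h\hat\gamma_h$ has variance at most $K\sum_h|Q_h|^2/T\le K$. ∎

*Proof of Theorem 6, part 1.* The vector $\xi=\hat\Gamma_{R,Y_t}-\hat\Gamma_{R,C}\theta$ is the average of $R_t\tilde N_t^1$. By Lemmas 11 and 12, $S^2=\|\xi\|^2+\|\theta\|^2$ has expectation at most $K$. Comparing the objective (3) at $\hat\theta$ and at $\theta$ gives
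$$\|\hat\theta-\theta\|\le2S,\qquad\|\hat\Gamma_{R,C}(\hat\theta-\theta)\|\le2S.$$

For a mode with $\operatorname{Im}\lambda>0$, put $E_\lambda=H_\lambda\hat\Gamma_{R,C}-Q(\lambda)y_\lambda x_\lambda^\top$. The same lemmas give $\mathbb E\|E_\lambda\|^2\le K$, and
$$|Q(\lambda)|\,\|y_\lambda\|\,|x_\lambda^\top(\hat\theta-\theta)|\le2S\,(\|H_\lambda\|+\|E_\lambda\|).$$
Lemma 10 and the Cauchy–Schwarz inequality yield
$$\mathbb E|x_\lambda^\top(\hat\theta-\theta)|\le KT^{-\alpha(\lambda)}.\tag{5}$$
Since $\hat\theta-\theta$ is real, (5) also holds for $\bar\lambda$.

Consider the modes that have $\alpha(\lambda)\ge\alpha_q$ at $A_0$. By regularity, $e_q$ remains a combination of their vectors $x_\lambda$ near $A_0$, with bounded coefficients. On $\mathcal P_T$ these modes satisfy $\alpha(\lambda)\ge\alpha_q-K/\log T$. Summing (5) over them completes the proof. ∎

**Remark 13.** Besides Assumption 3, this proof uses only two properties of the noise. The poles of $G$ in the disc are real and simple with summable residues, and the second and fourth cumulants of $\tilde N$ are summable. Both properties also hold for centered $N_t=\varphi(W_t,\dots,W_{t-m})+\epsilon_t$, where $\varphi$ is arbitrary and $W$ is a stationary, irreducible, aperiodic, reversible finite Markov chain independent of $\epsilon$. By the spectral theorem and the Cauchy–Schwarz inequality, the residue norms then sum to at most $\mathbb E\|\tilde N_t\|^2$. Part 1 thus covers such nonlinear confounders, with a constant that depends on the cumulant sums and not otherwise on the number of states.

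### 5.2 Lower bound and non-identifiability

For a signed measure $\nu$ on $(-1,1)$, put $\|\nu\|_*=\int(1-\rho^2)^{-1}d|\nu|$. For a matrix of measures, sum this quantity over the entries. The next three lemmas imitate an oscillation by real exponentials, reduce their number, and turn them into latent series.

**Lemma 14 (Carleman's formula).** Let $|\lambda|<1$ with $\operatorname{Im}\lambda>0$. Let $\omega$ be a real polynomial divisible by $1-z^2$ with $\omega(\lambda)\ne0$. Then there is a function $\phi_\lambda$ with $|\phi_\lambda|\le KT^{\alpha(\lambda)}|\omega|$ on $(-1,1)$ and
$$\Big(\sum_{h\ge0}\Big|\lambda^h-\int_{-1}^1\rho^h\phi_\lambda(\rho)\,d\rho\Big|^2\Big)^{1/2}\le KT^{\alpha(\lambda)-1/2}.$$
Here $K$ depends only on $\lambda$ and $\omega$.

*Proof.* By (4), $\psi=\omega/\Phi$ extends continuously to the closed upper half disc. Cauchy's formula on its boundary gives
$$\lambda^h=\frac1{2\pi\mathrm i\,\psi(\lambda)}\oint\frac{z^h\psi(z)}{z-\lambda}\,dz.$$
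We have $|\psi(\lambda)|=|\omega(\lambda)|T^{-\alpha(\lambda)}$. On the diameter, $|\psi|=|\omega|$, and this part of the integral defines $\phi_\lambda$. On the arc, $|\psi|=|\omega|T^{-1/2}$, so Bessel's inequality bounds the remainder. ∎

For $\bar\lambda$ we use $\overline{\phi_\lambda}$, so that conjugate pairs produce real measures.

**Lemma 15 (Few atoms suffice).** For every real measure $\nu$ with $\|\nu\|_*<\infty$, there is a measure $\nu'$ with at most $K\log^2T$ atoms such that $\|\nu'\|_*\le\|\nu\|_*$ and
$$\Big(\sum_{h\ge0}\Big|\int\rho^h\,d(\nu-\nu')\Big|^2\Big)^{1/2}\le\frac{10\|\nu\|_*}{T}.$$
If $\nu$ is positive, then so is $\nu'$.

The proof is in Appendix C. Approximating all real exponentials in polylogarithmically many dimensions is familiar from spectral filtering (Hazan et al., 2017).

**Lemma 16 (Realization).** Let $m\ge1$ and $0<\sigma<1/6$. Let $\nu$ be a $d\times d$ matrix of finitely supported real measures with $\|\nu\|_*\le\sigma$. Let $\Gamma_0$ be symmetric with $\|\Gamma_0-I\|\le\sigma$. Then there is a Gaussian noise $N$ as in (1) with
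$$\mathbb E[N_tN_t^\top]=\Gamma_0,\qquad\mathbb E[N_tN_{t-h}^\top]=\int\rho^{h-1}d\nu\quad(h\ge1).$$
It has $\Sigma=(1-6\sigma)I$ and $\sum\|b_{jk}\|^2\le(13+7d)\sigma$. It uses one latent series per atom of each entry, and $d$ further ones.

*Proof.* Consider an atom of weight $w$ at $\rho$ in entry $(i,j)$, and put $\bar w=|w|/(1-\rho^2)$. Take a latent series $U$ with coefficient $\rho$ and innovation $\eta$. Let it contribute
$$xU_{t-1}+y\eta_t=yU_t+(x-\rho y)U_{t-1}$$
to $N_t$, where
$$x=\sqrt{|w|(1-\rho^2)}\;\mathbf e_i,\qquad y=\sqrt{\bar w}\,\big(\operatorname{sgn}(w)\mathbf e_j-\rho\,\mathbf e_i\big).$$
At lag $h\ge1$, this contribution has autocovariance
$$\rho^{h-1}x\Big(y+\frac{\rho x}{1-\rho^2}\Big)^\top=\rho^{h-1}w\,\mathbf e_i\mathbf e_j^\top.$$
Its squared loadings sum to at most $13\bar w$, and its covariance matrix has trace at most $5\bar w$.

Let $V$ be the sum of these covariance matrices over all atoms. Then $\Gamma_0-V-(1-6\sigma)I$ lies between $0$ and $7\sigma I$. Supply this remainder by $d$ latent series with $\rho=0$ that act at lag $0$. ∎

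*Proof of Theorem 6, parts 2 and 3.* Here $\mathcal A$ and the modes belong to $A_0$.

**Step 1: the alternative.** The span of $\{x_\lambda:\alpha(\lambda)>\alpha_q\}$ is closed under conjugation and does not contain $e_q$. Hence there is a real $\delta\in\mathbb R^C$ with $\delta_q=1$ such that all modes in
$$\Lambda=\{\lambda:x_\lambda^\top\delta\ne0\}$$
satisfy $\alpha(\lambda)\le\alpha_q$. Let $A_\kappa$ arise from $A_0$ by replacing $\theta$ with $\theta+\kappa\delta$. Its polynomial is $\mathcal A_\kappa=(I-\kappa D)\mathcal A$, where
$$D(z)=\mathbf e_1\Big(\sum_{O^i_{t-k}\in C}\delta_{(i,k)}z^k\mathbf e_i^\top\Big)\mathcal A(z)^{-1}.$$
The residue of $D(1/z)$ at a mode is $(x_\lambda^\top\delta)\,\mathbf e_1\ell_\lambda^\top$. So in the disc, $D(1/z)$ has simple poles on $\Lambda$, possibly a pole of order at most $dp$ at $0$, and no other poles.

For any $g$, put
$$g_\kappa(z)=(I-\kappa D(1/z))\,g(z)\,(I-\kappa D(z))^\top.$$
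The pairs $(A_0,g)$ and $(A_\kappa,g_\kappa)$ give the same $f$ in (2). It remains to replace $g_\kappa$ by a function that comes from a model (1).

**Claim.** If $\alpha_q=0$, there is a weak $g$ such that $g_\kappa$ is weak for all small $\kappa>0$. If $\alpha_q>0$, then for every $\zeta>0$ there is $c_0>0$ with the following property. For $\kappa=c_0T^{-\alpha_q}$ and large $T$, there are weak $g$ and $g'$, each with at most $K\log^2T$ latent series, such that
$$\|g'-g_\kappa\|_2\le\zeta\,T^{-1/2}.$$

**Step 2: proof of the Claim for $m\ge1$.** Appendix D treats the case $m=0$, $d=1$. For small $\tau>0$, let
$$u(z)=\prod_{j=1}^{dp}(1-j\tau z),\qquad g(z)=\frac{I}{u(z)u(1/z)}.$$
This $g$ vanishes to order $dp$ at $0$, which cancels the pole of $D(1/z)$ there. The poles of $g_\kappa$ in the disc are therefore simple and lie in $\{\tau,2\tau,\dots,dp\,\tau\}\cup\Lambda$. For $h\ge1$, the coefficient of $z^{-h}$ in $g_\kappa$ is
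$$\sum_{\text{poles }w}w^{h-1}\operatorname{Res}_wg_\kappa.\tag{6}$$
The residues of $g$ are $O(\tau)$. Hence those of $g_\kappa$ are $O(\tau)+O_\tau(\kappa)$ at the points $j\tau$, and $O_\tau(\kappa)$ on $\Lambda$. The constant Fourier coefficient of $g_\kappa$ is $I+O(\tau+\kappa)$.

Fix $\tau$ small. Lemma 16, applied with $\kappa=0$, shows that $g$ is weak. If $\alpha_q=0$, all poles are real, and the same lemma shows that $g_\kappa$ is weak for small $\kappa$.

If $\alpha_q>0$, replace each non-real exponential in (6) using Lemma 14 with $\omega=1-z^2$. Since $\kappa T^{\alpha(\lambda)}\le c_0$ on $\Lambda$, we obtain a real matrix of measures $\nu$ with $\|\nu\|_*\le K\tau+K_\tau c_0$. Its moments approximate (6) within $K_\tau c_0T^{-1/2}$ in $\ell^2$. Now apply Lemma 15 to each entry, and then Lemma 16. For small $c_0$ this gives a weak $g'$ with
$$\|g'-g_\kappa\|_2\le K_\tau c_0T^{-1/2}+K/T,$$
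which proves the Claim.

**Step 3: conclusion.** For $\alpha_q=0$, the Claim is part 3. For $\alpha_q>0$, the Gaussian models $(A_0,g)$ and $(A_\kappa,g')$ lie in $\mathcal P_T$ for large $T$. Let $f,f'$ be their generating functions, and let $\Omega,\Omega'$ be their covariance matrices of $(O_1,\dots,O_T)$. Then
$$\|\Omega'-\Omega\|^2\le T\|f'-f\|_2^2\le KT\|g'-g_\kappa\|_2^2\le K\zeta^2.$$
Also $\Omega\succeq cI$, because $g\succeq\Sigma$ on the unit circle.

The eigenvalues $t_j$ of $\Omega^{-1/2}(\Omega'-\Omega)\Omega^{-1/2}$ thus satisfy $\sum t_j^2\le K\zeta^2$. For small $\zeta$, the Kullback–Leibler divergence $\frac12\sum_j(t_j-\log(1+t_j))$ is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. The two effects differ by $\kappa$, so the expected errors of any estimator under the two models sum to at least $\kappa/2$. This proves part 2. ∎

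## 6 Conclusion and Outlook

Time structure remains informative when the number of latent first-order series is unbounded. In the setting of Theorem 6, a direct effect can be estimated uniformly exactly when the oscillating modes determine it. The weakest mode needed then sets the optimal rate, and a single linear system with a filtered instrument attains that rate.

We have determined rates but not constants, and we have not studied the finite-sample behavior of (3). The optimal rate for $m=0$ with several observed series remains open. It would also be useful to know the risk when $d_U$ grows more slowly than $\log^2T$.

## Appendix A: Proof of Lemma 4

*Part 1.* The polynomial $\det\mathcal A(z)$ has degree at most one in each coordinate of $A$. A repeated factor therefore cannot involve $A$, and so it divides the value at $A=0$, which is $1$. Hence the leading coefficient and the discriminant in $z$ are non-zero polynomials in $A$. Off their zero set, the modes and suitably scaled vectors $x_\lambda$ are locally analytic in $A$. The ranks in Definition 2 are locally constant off the zero sets of the minors that do not vanish identically. All these sets are null.

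*Part 2.* For a non-real mode, $w=(\lambda+1/\lambda)/2$ is non-real, and
$$g(\lambda)=\Sigma+\sum_j\frac{b_{j0}b_{j0}^\top}{1+\rho_j^2-2\rho_jw}.$$
Choose $\gamma=\pm\mathrm iw/|w|$ with $\operatorname{Re}\gamma=|\operatorname{Im}w|/|w|$. Since $\gamma\bar w$ is purely imaginary, every $\gamma/(1+\rho_j^2-2\rho_jw)$ has positive real part. Therefore
$$\|\ell^\top g(\lambda)\|\,\|\ell\|\ge\operatorname{Re}\big(\gamma\,\ell^\top g(\lambda)\bar\ell\,\big)\ge\frac{|\operatorname{Im}w|}{M|w|}\|\ell\|^2\qquad\text{for all }\ell\in\mathbb C^d.$$

*Part 3.* At a non-real mode, the denominators in (2) are bounded away from zero uniformly in $\rho_j$. So $\|g(\lambda)-I\|\le K\sigma_0$, and both assumptions hold for small $\sigma_0$. ∎

## Appendix B: Proofs for the lag-based lemmas

*Proof of Lemma 8.* We may scale $v_\lambda=1$ and assume that the coordinates of $\theta$ are algebraically independent over $\mathbb Q$. There are $l_k/s\ge k$ classes. A class with $\lambda^{-s}=z$ has $x_\lambda=(z^{l_1/s},\dots,z^{l_k/s})$ and $\theta^\top x_\lambda=1$. Distinct classes give distinct vectors. The formula for the exponent is immediate for $k=1$, so let $k\ge2$.

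The general position theorem (Arbarello et al., 1985, Chapter III, §1) states that a general hyperplane meets an irreducible non-degenerate curve in complex projective $k$-space in points of which any $k$ are linearly independent. Apply it to the curve $[1:z^{l_1/s}:\dots:z^{l_k/s}]$ and the hyperplane defined by $\theta$. Since $\theta^\top x_\lambda=1$, it follows that for almost every $\theta$, any $k$ classes span $\mathbb C^k$.

Now take $k-1$ classes, with values $z_1,\dots,z_{k-1}$. They impose $k-1$ independent linear equations on $\theta$. So $\theta$ has transcendence degree at most one over $\mathbb Q(z_1,\dots,z_{k-1})$, and the $z_j$ are algebraically independent. The minor of their vectors that omits coordinate $q$ is a non-zero polynomial in the $z_j$, and hence it does not vanish. Thus $e_q$ is not in their span, which proves the formula.

If $s\ge3$, every class contains a non-real mode. If $s\le2$, Descartes' rule of signs allows at most $2k$ real modes. So at least $(l_k-2k)/s$ classes have a positive value, and this is at least $k$ when $l_k\ge4k$. ∎

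*Proof of Lemma 9.* Write
$$\mathcal A=\begin{pmatrix}a_Y&-\beta\\0&a_X\end{pmatrix}.$$
For almost every $A$, the modes are simple, $a_X$ and $a_Y$ have full degree, and the polynomials $a_Y$ and $\beta$ are coprime. By Descartes' rule, $a_X$ has at least $p_X-2m_X$ non-real roots $w$. At each of them, $v_{1/w}\propto(\beta(w),a_Y(w))$.

Suppose that $\delta\in\mathbb C^C$ annihilates the corresponding $x_\lambda$, and write $\delta$ as a pair of lag polynomials $(\delta_Y,\delta_X)$. Then $\delta_Y\beta+\delta_Xa_Y$ vanishes at all these $w$. Its degree is at most $p_Y+p_{YX}$, so it is the zero polynomial. Hence $a_Y$ divides $\delta_Y$. Since $\deg\delta_Y\le p_Y$, $\delta_Y(0)=0$ and $a_Y(0)=1$, we get $\delta_Y=0$, and then $\delta_X=0$. So the vectors $x_\lambda$ of the non-real modes span $\mathbb C^C$. ∎

## Appendix C: Proof of Lemma 15

By treating the positive and negative parts separately, we may assume $\nu\ge0$. The moment sequence of $\nu$ is $\int F\,d\mu$, where $d\mu=d\nu/(1-\rho^2)$ and
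$$F(z)=(1-z^2)(1,z,z^2,\dots)\in\ell^2,\qquad\|F(z)\|=\frac{|1-z^2|}{\sqrt{1-|z|^2}}.$$
Let $n=\lceil\log_2T\rceil$. Discard the part of $\mu$ with $1-|\rho|\le4^{-n}$, where $\|F\|\le2/T$. Distribute the rest among the intervals $\pm[1-2^{-j},1-2^{-j-1}]$ with $0\le j<2n$.

Consider the disc with the same center as such an interval and twice its radius. On it, $|1-z^2|\le10\cdot2^{-j-2}$ and $1-|z|\ge2^{-j-2}$, so $\|F\|\le5$. By Cauchy's estimates, the Taylor polynomial of degree $n$ approximates $F$ on the interval within $5\cdot2^{-n}\le5/T$.

By Carathéodory's theorem, the part of $\mu$ on this interval can be replaced by a positive measure on it with at most $n+1$ atoms and the same moments of orders $0,\dots,n$. This changes $\int F\,d\mu$ by at most $10/T$ times the mass of that part. Summing over the $4n$ intervals proves the lemma. ∎

## Appendix D: Proof of the Claim for $m=0$ and $d=1$

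Here the approximating measures must be positive. Put
$$P_w(z)=\frac{1-w^2}{(1-wz)(1-w/z)}=\sum_hw^{|h|}z^{-h}.$$
A function $\beta_0+\int P_\rho\,d\mu$ is weak if $\beta_0$ is close to $1$ and $\mu$ is positive and finitely supported with small $\|\mu\|_*$. Indeed, one takes $b_{j0}^2=(1-\rho_j^2)\mu(\{\rho_j\})$.

By regularity, the coefficient at the largest lag is non-zero, so $D(1/z)$ is finite at $0$. A rational function that is invariant under $z\mapsto1/z$ and has no pole in the closed disc is constant. Matching residues therefore gives
$$S_\kappa(z):=(1-\kappa D(1/z))(1-\kappa D(z))=\beta_0+\kappa\sum_{\lambda\in\Lambda}\beta_\lambda P_\lambda(z).$$
Here $\beta_0=1+O(\kappa)$, and each $\beta_\lambda$ has a non-zero limit as $\kappa\to0$. In the same way, $P_\lambda P_\rho=P_\lambda(\rho)P_\rho+P_\rho(\lambda)P_\lambda$ for $\rho\ne\lambda$. So if $g=1+\int P_\rho\,d\mu$ with $\mu$ supported away from $\Lambda$, then
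$$g_\kappa=\beta_0+\int S_\kappa(\rho)P_\rho\,d\mu+\kappa\sum_{\lambda\in\Lambda}\beta_\lambda\,g(\lambda)P_\lambda.\tag{7}$$
Let $J$ be the set of points of $(-1,1)$ within $\sqrt\kappa$ of a real element of $\Lambda$. On $(-1,1)\setminus J$ we have $S_\kappa=1+O(\sqrt\kappa)\in[\frac12,2]$.

Let $\mu_0$ have an atom of mass $\tau$ at one of the points $\lambda\pm\tau^2$ for each real $\lambda\in\Lambda$. As $\tau\to0$, this atom contributes $\mp\lambda\tau^{-1}(1+o(1))$ to $g(\lambda)$, while the other terms stay bounded. Fix $\tau$ small, and choose the sides so that $\beta_\lambda g(\lambda)>0$ for all real $\lambda\in\Lambda$ and small $\kappa$. If $\alpha_q=0$, then $\Lambda$ is real, and (7) with $\mu=\mu_0$ proves the Claim.

If $\alpha_q>0$, choose an integer $k\ge1/(2\alpha_q)$ and put
$$\omega(z)=(1-z^2)\prod_{\lambda\in\Lambda\cap\mathbb R}(z-\lambda)^{2k},\qquad\mu=\mu_0+\tau\,\omega(\rho)\,1_{\rho\notin J}\,d\rho.$$
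The added density changes each $g(\lambda)$ by $O(\tau)$, so the signs are preserved.

In (7), replace each non-real $P_\lambda$ by $\int_{\rho\notin J}P_\rho\,\phi_\lambda(\rho)\,d\rho$, with $\phi_\lambda$ from Lemma 14. On $J$ we have $\|P_\rho\|_2\le K$ and $\omega\le K\kappa^k\le KT^{-1/2}$. The total $L^2$ error is therefore at most $Kc_0T^{-1/2}$.

The result has the form $\beta_0+\int P_\rho\,d\mu'$ with $\|\mu'\|_*\le K\tau+K_\tau c_0$. The atoms of $\mu'$ are positive. Its density vanishes on $J$ and is at least $(\tau/2-Kc_0)\,\omega$ elsewhere, which is non-negative for small $c_0$. Finally, apply Lemma 15 to both $\mu$ and $\mu'$. Since $S_\kappa$ is bounded on the unit circle, this adds an error of at most $K/T$ and yields the required weak $g$ and $g'$. ∎

## References

- Arbarello, E., Cornalba, M., Griffiths, P. and Harris, J. (1985). *Geometry of Algebraic Curves I*. Springer.
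- Berg, S. and Song, H. (2023). Efficient shape-constrained inference for the autocovariance sequence from a reversible Markov chain. *Annals of Statistics* 51.
- Brown, H. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
- Carleman, T. (1926). *Les fonctions quasi analytiques*. Gauthier-Villars.
- Deistler, M. and Schrader, J. (1979). Linear models with autocorrelated errors: structural identifiability in the absence of minimality assumptions. *Econometrica* 47, 495–504.
- Geiger, P., Zhang, K., Gong, M., Janzing, D. and Schölkopf, B. (2015). Causal inference by identification of vector autoregressive processes with hidden components. *ICML*. arXiv:1411.3972.
- Grabovsky, Y. and Hovsepyan, N. (2020). Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. arXiv:1907.13325.
- Granger, C. (1980). Long memory relationships and the aggregation of dynamic models. *Journal of Econometrics* 14.
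- Hazan, E., Singh, K. and Zhang, C. (2017). Learning linear dynamical systems via spectral filtering. *NeurIPS*.
- Hochsprung, T., Runge, J. and Gerhardus, A. (2025). Using time structure to estimate causal effects. arXiv:2504.11076.
- Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.
- Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.
- Schur, F. and Peters, J. (2024). DecoR: deconfounding time series with robust regression. arXiv:2406.07005.
- Thams, N., Søndergaard, R., Weichwald, S. and Peters, J. (2022). Identifying causal effects using instrumental time series: nuisance IV and correcting for the past. arXiv:2203.06056.
- Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. arXiv:1908.11097.
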